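# Wasserstein testing on the boundary of the curvature class under Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider testing a known density against alternatives $e^{-V}$ with $mI\preceq D^2V\preceq MI$, in quadratic Wasserstein distance, from $n$ observations with known Gaussian noise. Strictly inside this class the minimax separation is logarithmic at every fixed positive noise level, and without noise its exponent deteriorates with the dimension. We show that both effects disappear at the isotropic Gaussians of precision $m$ or $M$. In each fixed dimension the separation there is $n^{-(2+t)/(4+4t)}$ up to logarithms, where $t$ is the largest noise variance divided by the variance of the reference. We find the exact logarithmic factors, uniformly over bounded, possibly singular or vanishing noise covariances. Without noise the critical dimension is three. Under fixed positive scalar noise, a Gaussian reference in the class has a polynomial separation if and only if its precision matrix is an extreme point of the curvature constraint.

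## Contents

1. Introduction
2. Goodness-of-fit testing at a Gaussian of extreme curvature
3. Gaussian references with polynomial separation
4. Relation to rigidity and to testing over cones

## 1 Introduction

Schubr [1, Theorem 2.1] found the minimax $W_2$ separation for testing a known density within a two-sided curvature class of smoothness $\alpha\ge2$, provided that the reference satisfies every bound with positive slack. The slack lets the alternatives oscillate around the reference. We ask what the rates become when it is absent. The basic case is to test a Gaussian against laws that are more log-concave than it.

Section 2 answers this for both isotropic Gaussians on the boundary of the class. In the table, $t$ is the largest noise variance divided by the reference variance, and $q$ is its multiplicity.

| | Interior reference [1] | Isotropic boundary Gaussian |
|---|---|---|
| no noise, $d=1$ | $n^{-1/2}$ | $n^{-1/2}$ |
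| no noise, $d=2$ | $(\log\log n)^{1/4}/\sqrt n$ | $n^{-1/2}$ |
| no noise, $d=3$ | $(\log n)^{1/4}/\sqrt n$ | $(\log\log n)^{1/4}/\sqrt n$ |
| no noise, $d=4$ | $(\log n)^{3/4}/\sqrt n$ | $(\log n)^{1/8}/\sqrt n$ |
| no noise, $d>4$ | $n^{-2(\alpha+1)/(4\alpha+d)}$ | $(\log n)^{(d-3)/8}/\sqrt n$ |
| fixed nonzero noise | $(\log n)^{-(\alpha+1)/2}$ | $n^{-\frac{2+t}{4+4t}}(\log n)^{\frac{q-3}{8}-\frac{(\alpha+1)t}{4+4t}}$ |

At these references Gaussian deconvolution is therefore only polynomially ill-posed. The exponent depends continuously on the noise level and depends on neither dimension nor smoothness. Section 3 identifies all Gaussian references with a polynomial separation under fixed scalar noise. Section 4 compares the results with the known rigidity estimates, which yield the separation $n^{-1/4}$.

## 2 Goodness-of-fit testing at a Gaussian of extreme curvature

At a boundary Gaussian the latent log-likelihood ratio of every alternative is convex, or that of every alternative is concave. After two moment tests, what remains is a perturbation of one sign, which the noise can blur but cannot cancel. We detect it with a weighted quadratic statistic in a ball and a linear statistic on the adjacent shell. Sparse mixtures of half-space perturbations, built from the same weights, give the matching lower bound.

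### 2.1 The testing problem

Fix $d\ge1$ and $0<m<M$. For $\alpha=k+\theta\ge2$, with $k$ an integer and $0\le\theta<1$, we use the class $\mathcal F_\alpha$ of [1]. Its members are the probability densities $e^{-V}$ on $\mathbb R^d$ with $V\in C^k$ and $mI\preceq D^2V\preceq MI$. They obey fixed positive bounds on $\|D^jV\|_\infty$ for $3\le j\le k$ and, if $\theta>0$, on the $\theta$-Hölder seminorm of $D^kV$. We also allow the index $\alpha=0$, for the class $\mathcal F_0$ defined only by $V\in C^2$ and $D^2V\succeq mI$.

Write $\gamma_\Sigma=N(0,\Sigma)$ and $\gamma=\gamma_I$, identifying laws with their densities. The observations $Y_1,\dots,Y_n$ are independent with law $f*\gamma_\Sigma$, where $0\preceq\Sigma\preceq\Lambda I$ is known. For a reference $g$, the minimax risk at separation $r$ is

$$\mathfrak T_n(r)=\inf_{0\le T\le1}\Big[\mathbb E_gT+\sup_{f\in\mathcal F_\alpha,\ W_2(f,g)\ge r}\mathbb E_f(1-T)\Big].$$

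In this section $g=N(0,\lambda^{-1}I)$, where $\lambda\in\{m,M\}$ if $\alpha\ge2$ and $\lambda=m$ if $\alpha=0$. Let $t=t_1\ge\dots\ge t_d\ge0$ be the eigenvalues of $\lambda\Sigma$.

**Theorem 2.1.** *Put $L=\log n$ and*

$$a_{n,d}=\begin{cases}n^{-1/2},&d\le2,\\ (\log L)^{1/4}/\sqrt n,&d=3,\\ L^{(d-3)/8}/\sqrt n,&d\ge4,\end{cases}$$

$$r_n=a_{n,d}+n^{-\frac{2+t}{4+4t}}\,L^{\frac{d-3}8-\frac{(\alpha+1)t}{4+4t}}\Big(t+\frac1{\sqrt{1+tL}}\Big)^{1/4}\prod_{i=1}^d\big(1+(t-t_i)L\big)^{-1/8}.$$

*For each $0<\varepsilon<1/2$ there are positive $c_\varepsilon,C_\varepsilon,n_0$, depending only on $\varepsilon,d,\Lambda$ and the class, such that for all $n\ge n_0$ and all $0\preceq\Sigma\preceq\Lambda I$,*

$$\mathfrak T_n(c_\varepsilon r_n)\ge1-\varepsilon,\qquad \mathfrak T_n(C_\varepsilon r_n)\le\varepsilon.$$

Unlike the interior rate, $r_n$ depends on the whole spectrum of $\Sigma$. The upper bound for $\alpha=0$ passes to limits in total variation and $W_2$, so it also covers $g$ conditioned on an unknown convex set.

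### 2.2 Moments, transport and a factorization of the noise

Rescale and rotate so that $g=\gamma$ and $\Sigma=\operatorname{diag}(t_i)$. Then $D^2V\succeq m_0I$ with $m_0=m/\lambda$. Let $\sigma=-1$ if $\lambda=m$ and $\sigma=1$ if $\lambda=M$. Constants $c,C$ are uniform in $f,\Sigma,n$, and $n$ is large.

For every $z$ the function

$$\phi_z(x)=\sigma\big(|x|^2/2-V(z+x)+V(z)+x\cdot\nabla V(z)\big)$$

is convex, with minimum zero at the origin. Let $x_*$ be the mode of $f$ and $\bar x$ its mean. Put $\phi=\phi_{x_*}$, $h=|e^{\sigma\phi}-1|$, $\delta=\int h\,d\gamma$ and $Z=1+\sigma\delta$. Then

$$f_*(x):=f(x_*+x)=Z^{-1}\big(1+\sigma h(x)\big)\gamma(x).$$

As an increasing function of $\phi$, the function $h\ge0$ is nondecreasing on rays from the origin and has convex sublevel sets. In particular

$$h(x)\le h(x')+h(2x-x')\qquad\text{for all }x,x'.\tag{1}$$

#### 2.2.1 Two moments control the mode and the mass

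Put $\eta=|\bar x|+|\operatorname{tr}\operatorname{Cov}_f-d|$. We claim that for sufficiently small $\eta$,

$$|x_*|+\delta\le C\eta.\tag{2}$$

The covariance is $\preceq I$ if $\sigma=-1$, by Brascamp–Lieb [6], and $\succeq I$ if $\sigma=1$, by Cramér–Rao. The trace condition therefore places it between $I/2$ and $3I/2$. An isotropic log-concave density is at least $2^{-8d}$ on the centered ball of radius $1/9$ [7, Theorem 5.14]. Hence $f\ge c$ on a ball $B(\bar x,3c_0)$ of fixed radius.

Let $X\sim f$. Integration by parts gives $\mathbb E\nabla V(X)=0$ and $\mathbb E(X-z)\cdot\nabla V(X)=d$. For $z\in\{\bar x,x_*\}$ it follows that

$$J_z:=\mathbb E\,(X-z)\cdot\nabla\phi_z(X-z)=\sigma\big(\mathbb E|X-z|^2-d\big).$$

Convexity gives $\phi_z(x)\le x\cdot\nabla\phi_z(x)$, so $\mathbb E\phi_z(X-z)\le J_z$. A convex function is bounded at the center of a ball by its average there. If $|z-\bar x|\le c_0$, the density floor thus gives $\sup_{|x|\le c_0}\phi_z\le CJ_z$.

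Take $z=\bar x$, for which $J_z\le\eta$ and $\mathbb E\nabla\phi_z(X-z)=\sigma\nabla V(\bar x)$. Average the tangent inequality $y\cdot\nabla\phi_z(x)\le\phi_z(y)+x\cdot\nabla\phi_z(x)$ over $x=X-z$, and maximize over $|y|\le c_0$. This gives $|\nabla V(\bar x)|\le C\eta$, and hence $|x_*-\bar x|\le C\eta$. Consequently $J_{x_*}\le C\eta$ and $\sup_{|x|\le c_0}h\le C\eta$.

Finally, $\int_u^\infty r^{d-1}e^{-r^2/2}dr\le Cu^de^{-u^2/2}$ for $u\ge c_0$. Integrating the radial derivative of $h$ outward from $c_0$ gives

$$\delta\le\sup_{|x|\le c_0}h+C\int x\cdot\nabla h\,d\gamma=\sup_{|x|\le c_0}h+CZJ_{x_*}\le C\eta(1+\delta).$$

This proves (2).

#### 2.2.2 A transport bound

If $\delta\le1/4$, then

$$W_2^2(f,\gamma)\le C\Big(|x_*|^2+\delta^2+\int\frac{\min(h,h^2)}{1+|x|^2}\,d\gamma\Big).\tag{3}$$

We follow [1, Section 2.2], without using an upper curvature bound. Let $\rho=(f_*+\gamma)/2$, let $\varphi$ be a smooth test function, and put $u=\varphi-\int\varphi\,d\gamma$. Both components satisfy a Poincaré inequality. Since $\int\min(f_*,\gamma)\ge1/2$, the squared difference of their means of $\varphi$ is at most four times the sum of the two variances. Thus $\int u^2\rho\le C\int|\nabla\varphi|^2\rho$.

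Either component $e^{-W}$ has its mode at zero, so

$$m_0\int|x|^2u^2e^{-W}\le\int u^2\,x\cdot\nabla W\,e^{-W}=\int\big(du^2+2u\,x\cdot\nabla\varphi\big)e^{-W}.$$

Cauchy–Schwarz now gives $\int(1+|x|^2)u^2\rho\le C\int|\nabla\varphi|^2\rho$. Apply Peyre's inequality $W_2(\rho,\nu)\le2\|\rho-\nu\|_{\dot H^{-1}(\rho)}$ [8] with $\nu=f_*$ and $\nu=\gamma$. By duality,

$$W_2^2(f_*,\gamma)\le C\int\frac{(f_*-\gamma)^2}{(1+|x|^2)\rho}.$$

Here $|f_*-\gamma|=|h-\delta|\gamma/Z$ and $\rho\ge c(1+h)\gamma$, since $h\le1$ when $\sigma=-1$. This proves (3).

#### 2.2.3 The noise as a weight and a blur

Define

$$D=\operatorname{diag}\Big(\frac{2+t_i}{2+2t_i}\Big),\qquad b=\frac12-\frac1{2+t},\qquad\Delta(x)=\sum_i\Big(\frac1{2+t_i}-\frac1{2+t}\Big)x_i^2,$$

and let $\omega>0$ be given by

$$\omega(x)^2=\exp\Big(-\sum_i\frac{x_i^2}{2+t_i}\Big)=e^{-(1/2-b)|x|^2-\Delta(x)}.$$

We have $b\asymp t$ and $1/2-b\ge c$. The coefficients of $\Delta$ are comparable to $t-t_i$ and at most $b$, so $\sqrt\Delta$ is $\sqrt b$-Lipschitz.

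For $h\ge0$ let $\mathcal Th$ be the density of the image of $(h\gamma)*\gamma_\Sigma$ under $D$. The null density of $DY$ is $p_0=\mathcal T1$. Its variances $(2+t_i)^2/(4+4t_i)$ are at least one, so $p_0(y)\ge ce^{-|y|^2/2}$. The basic identity is

$$\frac{\mathcal Th}{\sqrt{p_0}}=\det\big(2\pi(I+\Sigma)\big)^{1/4}\ \tilde h*\gamma_{D\Sigma},\qquad \tilde h:=\frac{h\gamma}{\omega}.\tag{4}$$

It is immediate in a coordinate with $t_i=0$. In the other coordinates it follows from

$$-\frac{(y-D_ix)^2}{2D_i^2t_i}+\frac{y^2}{4D_i^2(1+t_i)}=-\frac{(y-x)^2}{2D_it_i}+\frac{x^2}{2(2+t_i)}.$$

### 2.3 Blocks and their weights

Put $\ell(r)=\min(1,r^{-1}+\sqrt t)$. It is nonincreasing, and $r\ell(r)$ is nondecreasing. Define $R$ by

$$n=\ell(R)\,R^{2\alpha+2}\,e^{(1/2+b)R^2}.\tag{5}$$

Then $R\asymp\sqrt L$. Since $\min(1,\sqrt t)\le\ell\le1$, we have $\ell(R)^t\asymp1$, and therefore

$$e^{bR^2}\asymp\big(nL^{-\alpha-1}\big)^{t/(2+2t)}.\tag{6}$$

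Also $1\le R\ell(R)\le1+\sqrt tR$. For every fixed $K$ this implies

$$e^{KR\ell(R)}\le C_Ke^{bR^2/4}.\tag{7}$$

Let $R_0=R$ and $R_{l+1}=R_l-\ell(R_l)$, stopping at the first radius in $(1,2]$. Choose a maximal $1$-separated set on the outer sphere of each layer $\{R_{l+1}<|x|\le R_l\}$. Divide the layer into blocks according to the chosen point nearest to the radial projection. The central ball is one more block, marked by any point of its boundary. This partitions $\{|x|\le R\}$ into blocks $A_j$ with marks $z_j$. Put

$$\varrho_j=|z_j|,\qquad\ell_j=\ell(\varrho_j),\qquad\tau_j(x)=|x-z_j|+\frac{\big||x|-\varrho_j\big|}{\ell_j}.$$

Then $A_j\subset\{\tau_j\le8\}$, and $\{\tau_j\le K\}$ has volume comparable to $\ell_j$ for each fixed $K\ge1$. Moreover

$$\#\{j:\tau_j(x)\le K\}\le CK^{d+3}\qquad(x\in\mathbb R^d,\ K\ge1).\tag{8}$$

Indeed, for such $j$ the ratio of $\ell_j$ to $\ell(|x|)$ lies between $1/(CK)$ and $CK$. The radii $\varrho_j$ thus lie in an interval of length $CK^2\ell(|x|)$, with spacing at least $\ell(|x|)/(CK)$. Each of these $O(K^3)$ spheres has $O(K^d)$ marks within distance $K$ of $x$.

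Give block $j$ the weight

$$w_j=\ell_j\varrho_j^{-1}e^{b\varrho_j^2-\Delta(z_j)/2}.$$

We show that

$$\|w\|_2/n\asymp r_n^2.\tag{9}$$

Put $\Pi(r)=\prod_i(1+(t-t_i)r^2)^{-1/2}$. Its first factor is one, so $r^{d-1}\Pi(r)\ge c$ for $r\ge1$. For such $r$, with counting measure as area when $d=1$,

$$\int_{|x|=r}e^{-\Delta/2}\le Cr^{d-1}\Pi(r),\qquad\operatorname{Area}\{|x|=r,\ \Delta\le1\}\ge c\,r^{d-1}\Pi(r).\tag{10}$$

For the first bound, the average of $e^{-r^2\Delta/2}$ over the unit sphere is at most $C\int_{|x|\le1}e^{-|x|^2-r^2\Delta(x)/2}dx\le C\Pi(r)$. For the second, use the part of the sphere where $|x_i|\le cr(1+(t-t_i)r^2)^{-1/2}$ for all $i\ge2$.

The caps of radius $1/2$ about the marks on a sphere are disjoint, and those of radius $1$ cover it. By (10) and the Lipschitz bound on $\sqrt\Delta$, the layer of outer radius $r$ contributes to $\|w\|_2^2$ an amount comparable to

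$$S(r)=r^{d-3}\ell(r)^2e^{2br^2}\Pi(r).$$

The marks with $\Delta(z_j)\le4$ already contribute that order. The exponential in $S$ is increasing, and the other factors change by bounded ratios on unit intervals. Comparing the sum with an integral gives

$$\|w\|_2^2\asymp S(R)+J,\qquad J=\int_1^Rr^{d-4}(1+tr^2)^{1/2}e^{2br^2}\Pi(r)\,dr.$$

We claim that

$$J\asymp\int_1^Rr^{d-4}dr+\frac{R^{d-3}e^{2bR^2}\Pi(R)}{\sqrt{1+tR^2}}.$$

The first term is a lower bound because $e^{2br^2}\Pi(r)\ge c$. The second is a lower bound by restricting to $R-r\le R/(2+2tR^2)$. For the upper bound, the integrand is $O(r^{d-4})$ where $tr^2\le1$. Elsewhere use $r^d\Pi(r)\le R^d\Pi(R)$, substitute $u=\sqrt t\,r$, and apply

$$\int_1^Uu^{-3}e^{u^2/(2+t)}du\le CU^{-4}e^{U^2/(2+t)}.$$

Since $\ell(R)^2\asymp t+R^{-2}$, we obtain

$$\|w\|_2^2\asymp\int_1^Rr^{d-4}dr+R^{d-3}e^{2bR^2}\Pi(R)\Big(t+\frac1{\sqrt{1+tR^2}}\Big).$$

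Together with (6), this is (9).

### 2.4 The test

The test rejects when any of four rules rejects. Each threshold constant $K$ is chosen by Chebyshev's inequality to give null error at most $\varepsilon/8$.

#### 2.4.1 Screening two moments

Reject if $|n^{-1}\sum_iY_i|$ or $|n^{-1}\sum_i|Y_i|^2-d-\operatorname{tr}\Sigma|$ exceeds $K/\sqrt n$. Centered fourth moments are uniformly bounded over the class. Hence every alternative with $\eta>C/\sqrt n$ is rejected with probability at least $1-\varepsilon/2$, for large $C$. We call the others *screened*. By (2) they satisfy $|x_*|+\delta\le C/\sqrt n$.

For a screened law, the density of $DY$ is $p=Z^{-1}(p_0+\sigma\mathcal Th)(\cdot-Dx_*)$. Write

$$\frac{p-p_0}{\sqrt{p_0}}=\sigma U+N,\qquad U=\frac{\mathcal Th(\cdot-Dx_*)}{Z\sqrt{p_0}}\ge0.$$

A Gaussian integral gives $\|N\|_2\le C/\sqrt n$. Under the null, $U=N=0$. On $\{|y|\le2R\}$ the shift changes $p_0$ by a bounded factor, so there

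$$p/p_0\le C+U/\sqrt{p_0}.\tag{11}$$

For $|x|\le2R$ we have $|Dx_*|\le\ell(|x|)/2$, and $\gamma_{D\Sigma}$ gives mass at least $c$ to the centered ball of radius $\ell(|x|)/2$. Thus (4) shows that every $G\ge0$ supported in $\{|y|\le2R\}$ satisfies

$$\int GU\ge c\int\tilde h(x)\inf_{|y-x|\le\ell(|x|)}G(y)\,dx.\tag{12}$$

This consequence of positivity takes the place of Fourier inversion.

#### 2.4.2 The quadratic statistic

Let $Q_x=\{x':|x'-x|\le1,\ |x\cdot(x'-x)|\le1\}$, and let $A_j^+$ be the union of the $Q_x$ over $x\in\bar A_j$. On $Q_x$ we have $\big||x'|^2-|x|^2\big|\le3$, so $\tau_j$ is bounded on $A_j^+$. Fix $K_0$ so that $B_j=\{\tau_j\le K_0\}$ contains the ball of radius $\ell(|x'|)$ about every $x'\in A_j^+$.

The sets $B_j$ have bounded overlap by (8), and they lie in $\{|y|\le R+K_0\ell(R)\}$. By (5) and (7),

$$n|B_j|\inf_{B_j}p_0\ge c\,(R\ell(R))^2R^{2\alpha}e^{bR^2-K_0R\ell(R)}\ge c'.\tag{13}$$

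Let $F$ be the vector with coordinates $F_j=\sqrt{w_j}\,\mathbf 1_{B_j}/\sqrt{|B_j|p_0}$. Reject if

$$\mathcal U=\frac1{n(n-1)}\sum_{i\ne i'}\big\langle F(DY_i)-\mathbb E_gF,\ F(DY_{i'})-\mathbb E_gF\big\rangle>Kr_n^2.$$

To analyze this rule, put

$$e_j=|B_j|^{-1/2}\int_{B_j}U,\qquad E=\sum_jw_je_j^2,\qquad\mu=\mathbb E_fF-\mathbb E_gF.$$

Bounded overlap gives $\big|\|\mu\|-\sqrt E\big|\le C\|w\|_\infty^{1/2}\|N\|_2\le Cr_n$. By (11) and (13), $\mathbb E_fF_j^2\le Cw_j(1+\sqrt n\,e_j)$. Using bounded overlap again, the covariance $C_f$ of $F$ satisfies $C_f\preceq C\operatorname{diag}(\mathbb E_fF_j^2)$. Hence

$$n^{-1}\|C_f\|_{\rm HS}\le Cn^{-1}\big(\|w\|_2+\sqrt{n\|w\|_\infty E}\big)\le C(r_n^2+r_n\sqrt E).$$

The statistic has mean $\|\mu\|^2$ and variance

$$\frac4n\langle\mu,C_f\mu\rangle+\frac2{n(n-1)}\|C_f\|_{\rm HS}^2\le Cr_n(r_n+\sqrt E)^3.$$

The null error is therefore small for large $K$. Every screened law with $E>Cr_n^2$ is rejected with probability at least $1-\varepsilon/2$, for large $C$.

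#### 2.4.3 The shell statistic

Let $\mathcal S=\{R\le|x|\le R+1\}$ and

$$\Omega(y)=\sup\{\omega(x):x\in\mathcal S,\ |x-y|\le\ell(R)\},$$

with value zero if there is no such $x$. Put $F_*=\Omega/\sqrt{p_0}$, $H=\int\Omega U$, and $v^2=R^{d-1}\Pi(R)\ell(R)e^{-(1/2-b)R^2}$. By (12),

$$\int_{\mathcal S}h\,d\gamma\le CH.\tag{14}$$

On its support, $\Omega(y)^2\le C\exp\big(-(\frac12-b)\max(R,|y|-\ell(R))^2-\Delta(y)/2\big)$. Integration over spheres using (10) gives $\|\Omega\|_2\le Cv$. By (5),

$$\sqrt n\,v=R^{\alpha+2}S(R)^{1/2}\ge c\,e^{bR^2}.\tag{15}$$

The lower bound on $p_0$, together with (7), gives

$$\sup F_*\le Ce^{b(R+1)^2/2+CR\ell(R)}\le Ce^{bR^2}\le C\sqrt n\,v.$$

Reject if $\sigma\big(n^{-1}\sum_iF_*(DY_i)-\mathbb E_gF_*\big)>Kv/\sqrt n$. The left side has mean $H+O(v/\sqrt n)$. By (11) its variance is at most $C(v^2/n+Hv/\sqrt n)$. Every screened law with $H>Cv/\sqrt n$ is thus rejected with probability at least $1-\varepsilon/2$, for large $C$.

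#### 2.4.4 Transport cost of the remaining alternatives

It remains to prove $W_2(f,\gamma)\le Cr_n$ for screened laws with $E\le Cr_n^2$ and $H\le Cv/\sqrt n$. The first two terms of (3) are $O(1/n)$. We split its integral at radius $R$.

*Inside the ball.* On $A_j^+$ we have $|x|^2\le\varrho_j^2+3$ and $\Delta(x)\ge\Delta(z_j)/2-C$. Therefore $h\sqrt\gamma\le C(\varrho_jw_j/\ell_j)^{1/2}\tilde h$ there. Taking $G=\mathbf 1_{B_j}$ in (12) gives

$$I_j:=\int_{A_j^+}h\sqrt\gamma\,dx\le C\sqrt{\varrho_jw_j}\,e_j.$$

For $x\in\bar A_j$, the set $Q_x$ is symmetric about $x$ and has volume at least $c/\varrho_j$, and $\gamma\asymp\gamma(x)$ on it. Averaging (1) over $Q_x$ yields $\sup_{\bar A_j}h\sqrt\gamma\le C\varrho_jI_j$.

Bound one factor of $(h\sqrt\gamma)^2$ by this supremum and integrate the other over $A_j$. On the sphere $|x|=R$, which each outer block meets in area $O(1)$, use the supremum twice. Summing over $j$ gives

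$$\int_{|x|\le R}\frac{h^2}{1+|x|^2}\,d\gamma\le CE,\qquad R^{-3}\int_{|x|=R}h^2\gamma\le CE.\tag{16}$$

*Outside the ball.* For a unit vector $\vartheta$ and $R\le\varrho\le R+1$, we claim

$$\int_\varrho^\infty\min(h,h^2)(r\vartheta)\,r^{d-1}e^{-r^2/2}dr\le C\big(h(\varrho\vartheta)+R^{-\alpha}\big)^2\varrho^{d-2}e^{-\varrho^2/2}.\tag{17}$$

For $\alpha=0$ this follows from $h\le1$. For $\alpha\ge2$ put $P(u)=\phi((\varrho+u/R)\vartheta)$. It differs from its Taylor polynomial of degree $\lceil\alpha\rceil-1$ at zero by at most $CR^{-\alpha}|u|^\alpha$. On $[-1,0]$ we have $0\le P\le P(0)$, so the coefficients of that polynomial are $O(P(0)+R^{-\alpha})$. Hence

$$P(u)\le C\big(P(0)+R^{-\alpha}\big)(1+u)^\alpha\qquad(u\ge0).$$

Let $\bar h=\max(1,e^{\sigma\phi})$, so that $\min(h,h^2)\le C\min(1,\phi)^2\bar h$. The function $\bar h\gamma$ is either $\gamma$ or $Zf_*$. Both are strongly log-concave with mode zero, so between $\varrho$ and $\varrho+u/R$ it decreases by at least the factor $e^{-m_0u}$. Integrating in $u$ proves (17), because $(\min(1,\phi)+R^{-\alpha})^2\bar h\le C(h+R^{-\alpha})^2$.

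If $h(R\vartheta)\ge R^{-\alpha}$, apply (17) with $\varrho=R$. Otherwise let $\varrho$ be the first radius in $(R,R+\frac12]$ at which $h(\varrho\vartheta)=R^{-\alpha}$, or $R+\frac12$ if there is none. On $[R,\varrho]$ we then have $h^2\le R^{-\alpha}h$. If the level is attained, monotonicity bounds the right side of (17) by

$$CR^{-\alpha}\int_\varrho^{\varrho+1/R}h(r\vartheta)\,r^{d-1}e^{-r^2/2}dr.$$

If it is not attained, that side is $O(R^{d-2}e^{-R^2/2-R/2})$. Integrating over $\vartheta$ gives

$$\int_{|x|>R}\frac{\min(h,h^2)}{1+|x|^2}\,d\gamma\le C\Big(R^{-3}\int_{|x|=R}h^2\gamma+R^{-\alpha-2}\int_{\mathcal S}h\,d\gamma+R^{d-4}e^{-R^2/2-R/2}\Big).$$

The first term is $O(r_n^2)$ by (16). By (14), (15) and (9), the second is at most $CS(R)^{1/2}/n\le Cr_n^2$. The third is negligible, since (5) gives $S(R)^{1/2}/n\ge cR^{-2\alpha-3}e^{-R^2/2}$. This proves the upper bound in Theorem 2.1.

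### 2.5 Lower bounds from mixtures

A translation of $\gamma$ by $c/\sqrt n$ stays in the class and changes the sample law by relative entropy at most $c^2/2$. This gives the lower order $n^{-1/2}$.

For a large fixed $R_*$ let $\mathcal J=\{j:\varrho_j\ge R_*,\ \Delta(z_j)\le4\}$, and let $w'$ be the restriction of $w$ to $\mathcal J$. Section 2.3 shows that $\|w\|_2\le C(1+\|w'\|_2)$. By (9) it therefore suffices to prove the lower order $(\|w'\|_2/n)^{1/2}$. Indices below range over $\mathcal J$, and constants do not depend on the small parameter $\kappa>0$.

#### 2.5.1 Convex perturbations on half-spaces

Put $u_j(x)=z_j\cdot(x-z_j)$ and

$$\beta_j=\kappa\,n^{-1/2}\varrho_j\,\ell_j^{1/2}\,e^{(1/4+b/2)\varrho_j^2}.$$

This increases with $\varrho_j$, so (5) gives $\beta_j\le\kappa R^{-\alpha}$. For $\xi\in\{0,1\}^{\mathcal J}$, let $\psi_\xi$ be the convolution of

$$\max_j\ \xi_j\beta_j(u_j)_+$$

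with a fixed smooth even probability density, rescaled to have support in the ball of radius $1/R$. Set $f_\xi\propto e^{\sigma\psi_\xi}\gamma$, and define $h_\xi=|e^{\sigma\psi_\xi}-1|$, $\delta_\xi$ and $Z_\xi$ as before.

The maximum is convex and $\kappa R^{1-\alpha}$-Lipschitz. Thus $\psi_\xi$ is convex and $\|D^i\psi_\xi\|_\infty\le C_i\kappa R^{i-\alpha}$ for $i\ge1$. For $\alpha\ge2$, the derivatives of orders $2,\dots,k$ are $O(\kappa)$, and so is the Hölder seminorm, by interpolation between orders $k$ and $k+1$. Convexity preserves the saturated curvature bound, and small $\kappa$ preserves all the others. Hence $f_\xi\in\mathcal F_\alpha$.

The mollification shifts $u_j$ by at most one, so $\psi_\xi\le\max_j\xi_j\beta_j(u_j+1)_+$. For $\kappa\le1/8$ this gives

$$h_\xi\le C\sum_j\xi_j\beta_jk_j,\qquad k_j=e^{u_j/4}\mathbf 1_{\{u_j\ge-1\}}.\tag{18}$$

We have $\int k_j\,d\gamma\le C\varrho_j^{-1}e^{-\varrho_j^2/2}$, and $O(r^{d+1})$ marks have $\varrho_j\le r$. Therefore

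$$\delta_\xi\le C\kappa n^{-1/2}\sum_je^{-(1/4-b/2)\varrho_j^2}\le C\kappa n^{-1/2},$$

with $C$ independent of $R_*$. Choose $R_*$ so that $\beta_j\ge4\delta_\xi$ for all $j$ and $\xi$.

#### 2.5.2 Transport separation

For a given $j$, write $x_\perp$ for the component of $x$ orthogonal to $z_j$. Take nonnegative smooth bumps $\chi_j$, given by one fixed nonzero profile in $(u_j,|x_\perp|^2)$ and supported in $\{1\le u_j\le2,\ |x_\perp|\le1\}$. Their supports have volume comparable to $1/\varrho_j$, and they have bounded overlap by (8). On the support of $\chi_j$ we have $\gamma\asymp e^{-\varrho_j^2/2}$ and $|D^i\chi_j|\le C\varrho_j^i$ for $i\le2$. If $\xi_j=1$, Jensen's inequality gives $\psi_\xi\ge\beta_j$ there, so $h_\xi-\delta_\xi\ge\beta_j/4$.

Put $\varphi=\sum_j\xi_j\beta_j\varrho_j^{-2}\chi_j$ and $E_\xi=\sum_j\xi_j\beta_j^2\varrho_j^{-3}e^{-\varrho_j^2/2}$. Then

$$\Big|\int\varphi\,(f_\xi-\gamma)\Big|\ge cE_\xi,\qquad\int|\nabla\varphi|^2d\gamma\le CE_\xi,\qquad\|D^2\varphi\|_\infty\le C.$$

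As in [1, (12)], Taylor's formula along an optimal coupling bounds the pairing by $C\sqrt{E_\xi}\,W_2+CW_2^2$. It follows that

$$W_2^2(f_\xi,\gamma)\ge cE_\xi\ge\frac{c\kappa^2}n\sum_j\xi_jw_j.\tag{19}$$

#### 2.5.3 The observed Gram matrix

Use $|x|^2=\varrho_j^2+2u_j+|x-z_j|^2$ and $\Delta(x)\le(2+\sqrt b\,|x-z_j|)^2$. These give

$$\beta_jk_j\gamma/\omega\le C\kappa\,n^{-1/2}\ell_j^{1/2}q_j,\tag{20}$$

where $q_j$ is the probability density proportional to $\exp(-|u_j|/4-|x_\perp|^2/8)$. Put

$$\Theta_j=\ell_j^{1/2}\,q_j*\gamma_{D\Sigma},\qquad G_{ij}=\int\Theta_i\Theta_j.$$

We claim that the symmetric matrix $G$, whose entries are nonnegative, has bounded row sums.

Since $\Delta(z_j)\le4$ and $D\succeq I/2$, the variance of $\gamma_{D\Sigma}$ in direction $z_j$ is at least $(t-C\varrho_j^{-2})_+/2$. Bound the transverse factor of $q_j$ by its supremum and convolve in that one direction. This gives

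$$\|q_j*\gamma_{D\Sigma}\|_\infty\le C\min\big(\varrho_j,\ (t-C\varrho_j^{-2})_+^{-1/2}\big)\le C/\ell_j.$$

Next write $y=z_j+u\,z_j/\varrho_j+y_\perp$. Then $\big||y|-\varrho_j\big|\le|u|+|y_\perp|^2/(2\varrho_j)$. As $\varrho_j\ell_j\ge1$, we get $\tau_j(y)\le C(1+|u|/\ell_j+|y_\perp|^2)$. Under $q_j*\gamma_{D\Sigma}$, both $|u|/\ell_j$ and $|y_\perp|^2$ have uniformly bounded exponential moments of a small fixed order. Combining this with the supremum bound gives $\|\Theta_je^{c\tau_j}\|_2\le C$. By Cauchy–Schwarz,

$$G_{ij}\le C\exp\big(-c\inf_y(\tau_i(y)+\tau_j(y))\big).$$

If $\tau_i(y)+\tau_j(y)\le K$ for some $y$ and some $K\ge1$, then $\ell_i\le2K\ell_j$ and $\tau_j(z_i)\le3K^2$. By (8), for fixed $i$ the number of such $j$ is at most polynomial in $K$. The row sums are therefore bounded.

#### 2.5.4 The sparse mixture

Let $p_\xi$ be the density of $DY$ under $f_\xi$. By (4), (18) and (20),

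$$\int\frac{p_\xi p_{\xi'}}{p_0}=1+\frac{\int\mathcal Th_\xi\,\mathcal Th_{\xi'}/p_0-\delta_\xi\delta_{\xi'}}{Z_\xi Z_{\xi'}}\le1+\frac an\,\xi^TG\xi',\qquad a=C\kappa^2.\tag{21}$$

Let the $\xi_j$ be independent Bernoulli variables with means $\pi_j=w_j/\|w'\|_2$, so that $\|\pi\|_2=1$. Let $\xi'$ be an independent copy. For small $\kappa$, all coordinates of $aG\xi'$ and $2aG\pi$ lie in $[0,1]$. Applying $e^x-1\le2x$ on that interval twice gives

$$\mathbb Ee^{a\xi^TG\xi'}\le\mathbb Ee^{2a\pi^TG\xi'}\le e^{4a\pi^TG\pi}\le e^{C\kappa^2}.$$

The sum $\sum_j\xi_jw_j$ has mean $\|w'\|_2$ and second moment at most $2\|w'\|_2^2$. By Paley–Zygmund it is at least $\|w'\|_2/2$ with probability at least $1/8$. Condition the prior on this event. By (19), every remaining alternative is at distance at least $c\kappa(\|w'\|_2/n)^{1/2}$ from $\gamma$.

Since $e^{a\xi^TG\xi'}-1\ge0$, the chi-square divergence of the conditioned $n$-sample mixture from the null is at most $64(e^{C\kappa^2}-1)$. This is below $\varepsilon^2$ for small $\kappa$, which completes the proof of Theorem 2.1. □

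### 2.6 A Hölder inverse modulus at the reference

**Corollary 2.2.** *Fix $\alpha,g,\Sigma$ as in Theorem 2.1, and let $\mathrm{Hel}$ denote Hellinger distance. As $u\downarrow0$,*

$$\sup\big\{W_2(f,g):f\in\mathcal F_\alpha,\ \mathrm{Hel}(f*\gamma_\Sigma,g*\gamma_\Sigma)\le u\big\}$$

*equals $u^{(2+t)/(2+2t)}$ up to fixed powers of $\log(1/u)$.*

*Proof.* With $n=\lfloor c/u^2\rfloor$ and $c$ small, no test separates such an $f$ from $g$ with total error at most $1/4$. Theorem 2.1 then gives $W_2(f,g)\le Cr_n$.

Conversely, take $n=\lceil u^{-2}\rceil$ and let $\xi$ select a single $j\in\mathcal J$ with $\varrho_j=R$. By (21) the Hellinger distance is at most $C\kappa u$, which is at most $u$ for small $\kappa$. By (19), $W_2^2\ge c\kappa^2R^{-2}e^{bR^2}/n$. Now apply (6). □

## 3 Gaussian references with polynomial separation

Touching the boundary in some directions is not enough for a polynomial rate. Under fixed scalar noise the precision must be an extreme point of the matrix interval $\{A:mI\preceq A\preceq MI\}$, which means that each eigenvalue equals $m$ or $M$.

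**Theorem 3.1.** *Let $\alpha\ge2$, let $\Sigma=sI$ with $s>0$ fixed, and let $g=N(0,A^{-1})$ with $mI\preceq A\preceq MI$. If $A$ has an eigenvalue in $(m,M)$, the minimax separation has order $(\log n)^{-(\alpha+1)/2}$. Otherwise it is $O(n^{-1/4})$.*

*Proof.* Suppose some eigenvalue is interior, and perturb only the corresponding coordinate. The other observed coordinates are independent of it and keep their law. The case $d=1$ of [1, Theorem 2.1] gives the lower order $(\log n)^{-(\alpha+1)/2}$. The two-sample test of [1, Theorem 4.1] attains this order over all pairs in $\mathcal F_\alpha$, and it applies here with a simulated second sample.

Now suppose every eigenvalue is $m$ or $M$. Let $X\sim f$, $\mathsf H=D^2V(X)$ and $\eta=\|\operatorname{Cov}_f-A^{-1}\|_{\rm op}$. Consider a unit eigenvector $v$ of $A$. If $Av=Mv$, the Cramér–Rao inequality $\mathbb Ev^T\mathsf Hv\ge1/\operatorname{Var}(v\cdot X)$ gives

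$$\mathbb E|(\mathsf H-A)v|^2\le(M-m)\,\mathbb Ev^T(MI-\mathsf H)v\le C\eta.$$

If $Av=mv$, the Brascamp–Lieb inequality $\operatorname{Var}(v\cdot X)\le\mathbb Ev^T\mathsf H^{-1}v$ gives

$$\mathbb E|(\mathsf H-A)v|^2\le C\,\mathbb Ev^T(m^{-1}I-\mathsf H^{-1})v\le C\eta.$$

The field $\nabla V(X)-A(X-\bar x)$ is centered and has Jacobian $\mathsf H-A$. By the Poincaré inequality its second moment is $O(\eta)$. This moment is the Fisher information of $f$ relative to $N(\bar x,A^{-1})$. The Gaussian logarithmic Sobolev and Talagrand inequalities therefore give $W_2^2(f,g)\le C(|\bar x|^2+\eta)$. A test of the sample mean and second-moment matrix at threshold $K/\sqrt n$ then has separation $O(n^{-1/4})$. □

Theorem 2.1 gives the exact order at the two isotropic extreme points. We have not determined the exact order when both eigenvalues occur, and we make no claim about non-Gaussian boundary references.

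## 4 Relation to rigidity and to testing over cones

The model, the weighted Poincaré argument behind (3), the use of a screened quadratic statistic, and the Taylor lower bound for $W_2$ come from [1]. At a boundary reference, the upper bound available from that paper is the interior order in the table, through its two-sample theorem.

Rigidity of the Gaussian among uniformly log-concave laws was quantified by De Philippis and Figalli [2] and by Courtade and Fathi [3]. When all variances are nearly maximal, the $W_2$ distance to a Gaussian is bounded by the square root of the deficit, up to a constant [3, Remark 1.1]. At precision $m$ this gives a moment test with separation $n^{-1/4}$, and the second half of Theorem 3.1 is a two-sided version of that observation. The exponent in Theorem 2.1 is strictly larger at every noise level and tends to $1/4$ as $t\to\infty$.

The exponent itself reflects the classical noise stability of half-spaces [9]. Up to logarithms, removing a half-space of Gaussian mass $u$ costs $u$ in $W_2^2$ and produces observed chi-square divergence $u^{(2+2t)/(2+t)}$. Corollary 2.2 shows that no convex perturbation in the class is harder to see by more than logarithmic factors.

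De, Nadimpalli and Servedio [4] detect convex truncation of a Gaussian from $O(d/\epsilon^2)$ noiseless samples at total variation distance $\epsilon$. Our moment screen uses the same two moments as their test, and (2) is a fixed-dimensional relative of their Poincaré inequality for convex influences. Their lower bound uses a randomly rotated slab. They obtain the optimal dependence on $d$, whereas we fix $d$ and obtain the sharp dependence on accuracy and noise in $W_2$.

Wei, Wainwright and Guntuboyina [5] study testing radii for convex cones in the Gaussian sequence model, including tangent cones and the nonnegative orthant. Sparse priors of the kind used in Section 2.5.4 are standard in signal detection [10]. Here convexity reduces the problem to a weighted orthant with one coordinate per block. The blocks have tangential width of order one, while the noiseless interior constructions of [1] use cells of width at most $1/|x|$ in every direction. Without noise this leaves order $r^{d+1}$ coordinates of weight $r^{-2}$ at dyadic radius $r$. The sum of their squared weights is governed by $\int r^{d-4}dr$, which makes dimension three critical.
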